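# TWO-STEP INERTIA AND THE NUMBER OF GAUSSIAN MEASUREMENTS NEEDED BY ITERATIVE HARD THRESHOLDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial terms are added to iterative hard thresholding (IHT) to save iterations. We prove that they can also save measurements, by an unbounded factor. Consider a fixed $k$-sparse signal $x\in\mathbb R^n$ and $m\asymp k\ln(n/k)$ Gaussian measurements, with $n/k\to\infty$. Let $\Lambda(x)\le k$ be the effective sparsity defined in (1.2). If $m\ge(2+\varepsilon)\Lambda(x)\ln(n/k)$, then the two-step inertial algorithm A²IHT reaches an error proportional to the noise within a bounded number of iterations. This result uses tuned constant coefficients, a shortened first step, a sparsity input that is a large multiple of $k$, and a bounded signal-to-noise ratio. If the second inertial term is replaced by its running sum, a sparsity input slightly above $k$ suffices, and noiseless signals with few tiny entries are recovered exactly. The constant 2 is optimal among greedy methods with a bounded number of iterations. In contrast, IHT started at zero, with any constant step size and any sparsity input proportional to $k$, fails for every bounded number of iterations on some signals with $\Lambda(x)\ll k$ and $m$ of order $\sqrt{k\Lambda(x)}\ln(n/k)$.

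**Keywords.** Compressed sensing; Hard thresholding algorithm; Phase transition; Two-step inertia.

**2020 MSC.** 94A12, 90C26, 60B20.

## 1. Introduction

**1.1. Research background.** A sparse recovery algorithm is judged by the iterations and the measurements that it needs. For Gaussian matrices and $k/n\to0$, basis pursuit needs $(2+o(1))k\ln(n/k)$ measurements, whatever the amplitudes of the signal [8]. For IHT [3], a phase transition is visible in experiments [11], and sufficient conditions with non-sharp constants were proved in [2, 4].

Sun, Zhou, Zhao and Meng [14] added a heavy-ball term to IHT, and Hu, Zhang, Zhang, Zheng and Duan [9] added a second inertial term; see also [10, 13]. Their guarantees rest on restricted isometry conditions. They do not show that an inertial algorithm succeeds where IHT fails. This paper determines how far inertia can move the phase transition in the very sparse limit.

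**1.2. Problem model and solutions.** We observe $y=Ax+v$. The matrix $A\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries. The signal $x$, with $k$ nonzero entries, and the noise $v$ are deterministic. The algorithms keep $s$ entries. All data depend on $n$, and we assume throughout that, for a constant $K\ge2$,

$$L:=\ln\frac nk\to\infty,\qquad \sigma:=\sqrt{\frac{2L}m},\qquad \frac1K\le k\sigma^2\le K,\qquad k\le s=O(k). \tag{1.1}$$

Write $\|\cdot\|$ for the Euclidean or operator norm, and put $R_0=(\|x\|^2+\|v\|^2)^{1/2}$. Define

$$\Lambda(x)=\max_{t>0}\frac1{t^2}\sum_{|x_i|\le t}x_i^2,\qquad \Phi(t)=\Big(\|v\|^2+\sum_{|x_i|\le t}x_i^2\Big)^{1/2}, \tag{1.2}$$

$$R(\varsigma)=\max\{R\ge0:R\le\Phi(\varsigma R)\},\qquad E(\varsigma)=\big(R(\varsigma)^2-\|v\|^2\big)^{1/2}.$$

Since $\Phi$ is nondecreasing and right-continuous,

$$\Phi(\varsigma R(\varsigma))=R(\varsigma),\qquad \Phi(\varsigma R)\le\max\{R,R(\varsigma)\}\quad(R\ge0). \tag{1.3}$$

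For fixed $0<\varepsilon<1/10$, let $R_\pm=R((1\pm\varepsilon)\sigma)$ and $E_\pm=E((1\pm\varepsilon)\sigma)$.

If $\varsigma^2\Lambda(x)<1$, then $R(\varsigma)\le\|v\|(1-\varsigma^2\Lambda(x))^{-1/2}$. If $\varsigma^2\Lambda(x)\ge1$, then $E(\varsigma)>0$ even without noise. Thus $E(\sigma)$ has a transition at $m=2\Lambda(x)L$.

The equation for $R(\sigma)$ is a sparse-limit form of the state evolution of approximate message passing [1, 7], and we do not claim it as new. The closest earlier work is that of Takeuchi [15]. He obtained a sharp amplitude-dependent threshold for a Bayesian algorithm that knows the amplitude law and uses an Onsager correction. The algorithms below use neither.

**1.3. Algorithms.** Let $\mathscr H_s$ keep the $s$ entries of largest modulus. The algorithm A²IHT of [9] is

$$u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})+\gamma(x^{p-1}-x^{p-2}),\qquad x^{p+1}=\mathscr H_s(u^p). \tag{1.4}$$

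IHT is the case $\beta=\gamma=0$. Under (1.1) we prove four results.

- A²IHT with $\beta\approx1.26$, $\gamma\approx-0.69$ and a shortened first step attains the error $E_++\varepsilon R_0$, provided that $s/k$ is large and $\|v\|\ge R_0/K$ (Theorem 3.3).
- With a summed second term and $(1+1/K)k\le s\le Kk$, no lower bound on the noise is needed. Above the threshold, noiseless signals with few tiny entries are recovered exactly (Theorem 3.4).
- No greedy method improves on $E_-$, up to a vanishing term, in a bounded number of iterations (Theorem 3.5). This is in the spirit of the lower bounds of [5].
- Within a bounded number of iterations, constant-step IHT started at zero can miss the threshold by an arbitrarily large factor (Theorem 3.6).

The reason for the difference is that the wrong indices selected by IHT stay in the support and overfit the data. Suitable inertia keeps replacing them while it retains the correct ones.

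## 2. Preliminaries

**2.1. Notation.** Let $S=\operatorname{supp}(x)$. Indices in $S$ are *true*, and the others are *false*. The columns of $A$ are $a_i$, and a subscript set denotes restriction.

We treat the noise as an extra coordinate that is never selected. Put $x_0=\|v\|$, $a_0=v/\|v\|$ (any fixed unit vector if $v=0$) and $S_0=S\cup\{0\}$, so that $y=A_{S_0}x_{S_0}$. Coordinate 0 is included only when the subscript $S_0$ is written.

In step $p+1$, the $s$ indices kept by $\mathscr H_s$ are *selected* and the others are *discarded*. The *cutoff* is the smallest $|u_i^p|$ over selected indices. "With high probability" means with probability tending to 1. A vector or matrix is $o(1)$ if its norm tends to 0 as $n\to\infty$.

**2.2. Definition and lemmas.**

**Definition 2.1.** A *greedy method* maintains a set of used indices, initially empty. In step $j\ge1$ it forms a vector $r^{j-1}$ in the span of $y$ and the used columns. It adds to the used set some of the $s$ unused indices with the largest $|\langle a_i,r^{j-1}\rangle|$, and none if $r^{j-1}=0$. It then outputs a vector $x^j$ supported on the used set.

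When started at zero, IHT, hard thresholding pursuit, and their versions with any number of inertial terms are greedy methods.

We use the following standard facts [6]. A $d\times l$ matrix with independent $N(0,1/m)$ entries has expected norm at most $(\sqrt d+\sqrt l)/\sqrt m$. For $d\ge l$, its expected least singular value is at least $(\sqrt d-\sqrt l)/\sqrt m$. A function of the matrix that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-mt^2/2}$.

**Lemma 2.2.** *Fix $N$. With high probability the following hold, with uniform $o(1)$ terms.*

*(a) For every unit $\xi\in\mathbb R^m$, at least $(N+1)s$ false indices satisfy $|\langle a_i,\xi\rangle|\ge(1-o(1))\sigma$.*

*(b) $\|A_{S_0}^TA_{S_0}-I\|=o(1)$, and $\mu\|h\|\le\|Ah\|\le U\|h\|$ for all $2s$-sparse $h$. Here $U=1+\sigma\sqrt{2s}+o(1)$, and $\mu>0$ depends only on an upper bound for $s\sigma^2$.*

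*(c) Let $\Gamma_1,\dots,\Gamma_N$ be any disjoint sets of at most $s$ false indices each. Let $P_j$ project orthogonally onto the span of the columns in $S_0\cup\Gamma_1\cup\dots\cup\Gamma_{j-1}$. Let $f_j\ge f_j'$ be the two largest singular values of $P_jA_{\Gamma_j}$. Let $f_j''$ be the largest distance from 1 of a singular value of $(I-P_j)A_{\Gamma_j}$. Missing values count as zero. Then*

$$\sum_j\big(f_j^2+f_j'^2+f_j''^2\big)\le\sigma^2\sum_j|\Gamma_j|+o(1).$$

*Proof.* (a) Let $\eta=L^{-1/4}$. For fixed $\xi$, the number of false indices with $|\langle a_i,\xi\rangle|\ge(1-\eta/2)\sigma$ is binomial with mean at least $ke^{\eta L/2}$. It falls below half its mean with probability at most $\exp(-ke^{\eta L/2}/8)$. This permits a union bound over an $e^{-L}$-net of the sphere, which has $\exp(O(kL^2))$ points. With high probability $\|A\|\le3\sqrt{n/m}$. Passing to the nearest net point then changes at most $k$ of the inner products by more than $\eta\sigma/2$.

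(b) The first statement follows from $k=o(m)$. The upper bound follows by a union bound over at most $e^{2sL+2s}$ supports. For a fixed unit $h$, $\mathbb P(\|Ah\|\le2\mu)\le(2\sqrt e\,\mu)^m$. A $(\mu/U)$-net of the $2s$-sparse unit vectors, chosen support by support, has $\exp((s\sigma^2+o(1))m)$ points. This gives the lower bound for small $\mu$.

(c) Fix the sets, and let $n_j=|\Gamma_j|$ and $F_j=(f_j^2+f_j'^2+f_j''^2)^{1/2}$. Given the earlier columns, $F_j$ is a 1-Lipschitz function of $A_{\Gamma_j}$ with mean at most $\iota=O(\sqrt{s/m})=o(1)$. Hence $Z_j=\frac m2(F_j-\iota)_+^2$ is conditionally dominated by a standard exponential variable, and $\mathbb E\exp((1-1/L)\sum Z_j)\le L^N$. Therefore

$$\mathbb P\Big(\sum Z_j\ge L\sum n_j+k\sqrt L\Big)\le L^N\exp\Big(-L\sum n_j+Ns-\tfrac12k\sqrt L\Big).$$

There are at most $\exp(L\sum n_j+Nk)$ tuples of sets with given sizes, and at most $e^{Ns}$ choices of sizes. The union bound tends to zero, and $k\sqrt L/m\to0$. □

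From now on we argue along an arbitrary sequence of matrices satisfying Lemma 2.2, with $N$ larger than the number of iterations considered. The next lemma says that a greedily chosen false column is a known spike plus an almost orthonormal remainder.

**Lemma 2.3.** *Run a greedy method for $N$ steps. Let $\Gamma_j$ be the set of false indices added in step $j$, and put $\nu_p=\|r^p\|$ and $\xi^j=r^{j-1}/\nu_{j-1}$. Let $\chi^j$ have entries $\operatorname{sign}\langle a_i,\xi^j\rangle$ on $\Gamma_j$ and zero elsewhere. Let $W$ have columns*

$$w_i=a_i\quad(i\in S_0),\qquad w_i=a_i-\sigma\chi_i^j\xi^j\quad(i\in\Gamma_j).$$

*Then $\|W^TW-I\|=o(1)$, and $W_{\Gamma_j}^T\xi^l=o(1)$ for $l\le j$.*

*Proof.* By Lemma 2.2(a), every index added in step $j$ has $|\langle a_i,\xi^j\rangle|\ge(1-o(1))\sigma$. Since $\xi^j$ lies in the range of $P_j$,

$$f_j^2\ge\|A_{\Gamma_j}^T\xi^j\|^2\ge\sigma^2|\Gamma_j|-o(1).$$

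By Lemma 2.2(c), both inequalities are equalities up to $o(1)$, and $f_j',f_j''=o(1)$. It follows that $A_{\Gamma_j}^T\xi^j=\sigma\chi^j+o(1)$. For a unit vector $\xi'\perp\xi^j$,

$$\|A_{\Gamma_j}^TP_j\xi'\|^2\le f_j^2+f_j'^2-\|A_{\Gamma_j}^T\xi^j\|^2=o(1).$$

Thus $W_{\Gamma_j}=(I-P_j)A_{\Gamma_j}+o(1)$. The matrices $(I-P_j)A_{\Gamma_j}$ are almost isometries. Their ranges are orthogonal to each other, to the range of $A_{S_0}$, and to $\xi^l$ for $l\le j$. □

We record three consequences for the thresholding algorithms of this paper, normalized by $R_0=1$. Their first $N$ iterates are bounded by Lemma 2.2(b). We have

$$A_S^Tr=W_S^Tr,\qquad A_{\Gamma_j}^Tr=W_{\Gamma_j}^Tr+\sigma\langle\xi^j,r\rangle\chi^j, \tag{2.1}$$

$$y-Ax^p=W(x_{S_0}-x^p)-\sum_{j\le p}\sigma\langle\chi^j,x^p\rangle\,\xi^j. \tag{2.2}$$

An unused index has $u_i^p=\alpha\langle a_i,r^p\rangle$, so Lemma 2.2(a) also gives

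$$\text{the cutoff in step }p+1\text{ is at least }(1-o(1))\alpha\sigma\nu_p. \tag{2.3}$$

## 3. Main Results

**3.1. Algorithms.** The constants $\beta,\gamma,q,\theta_0$ of the first algorithm are supplied by Lemma 3.1.

**Algorithm 3.1** (Tuned A²IHT)

Step 1. Input $(A,y,s)$ and set $\alpha=q/(s\sigma^2)$.

Step 2. Take the initial points $x^{-1}=x^0=0$ and $x^1=\mathscr H_s(\theta_0\alpha A^Ty)$.

Step 3. Iterate (1.4) for $p\ge1$.

**Algorithm 3.2** (A²IHT with a summed second term)

Step 1. Input $(A,y,s,\alpha)$. Set $\lambda=1-\alpha^3$, $\beta=\alpha-(1+\alpha)\lambda$, $\gamma=-(1+\alpha)\lambda^2$, and $x^{-1}=x^0=D^0=0$.

Step 2. Set $u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})+\gamma D^p$.

Step 3. Let $x^{p+1}=\mathscr H_s(u^p)$ and $D^{p+1}=\lambda D^p+x^p-x^{p-1}$, and return to Step 2.

With $\lambda=0$, Steps 2 and 3 would be exactly (1.4).

**3.2. Lemmas.** Algorithm 3.1 will follow a cycle of length seven. Roughly, $\omega_t$ below is the amplitude of the false entries, $\theta_t$ is that of the residual, and $X_t$ is that of an entry which is never discarded.

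For $\gamma\in[-0.6899,-0.6898]$, put $\beta=1.95+\gamma$ and $q=1+\gamma$. For a scalar sequence $Z$, write

$$(\mathcal MZ)_t=Z_t+\beta(Z_t-Z_{t-1})+\gamma(Z_{t-1}-Z_{t-2}).$$

Let $\Omega_t=0$ for $t\le0$ and $\Omega_{t+1}=(\mathcal M\Omega)_t+1-q\Omega_t$. Explicitly, $\Omega_{t+1}=1.95(\Omega_t-\Omega_{t-1})-\gamma\Omega_{t-2}+1$. Define

$$\theta_0=\frac{1-q\Omega_6}{1-q\Omega_6+q\Omega_7},\qquad \omega_t=\theta_0\Omega_t+(1-\theta_0)\Omega_{t-1},\qquad\theta_t=1-q\omega_t\quad(1\le t\le7).$$

Then $\theta_7=\theta_0=\omega_1$. Extend $\omega$ and $\theta$ with period seven. Finally, let $X_t=0$ for $t\le0$ and $X_{t+1}=(\mathcal MX)_t+\theta_t$. By linearity, $X_t=\omega_t$ for $1\le t\le7$, and $X_8=\theta_0\Omega_8+(1-\theta_0)\Omega_7$.

**Lemma 3.1.** *One can choose $\gamma$ so that the following hold.*

*(i) $1<\theta_0/X_8<1+\varepsilon/2$.*

*(ii) $|\theta_t|\le0.6\,\omega_{t+1}$ for $1\le t\le6$. Moreover, $|(\gamma-\beta)\omega_7-\gamma\omega_6+\theta_1|\le0.6\,\omega_2$ and $|-\gamma\omega_7+\theta_2|\le0.6\,\omega_3$.*

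*(iii) $0<q(\Omega_6-\Omega_7)<0.46$ and $0<q\omega_7/\theta_0<0.25$.*

*(iv) $X_t\ge\omega_t+t/100$ for $t\ge9$.*

*Proof.* Evaluating the recursion gives the following values, correct to within $0.01$ throughout the interval.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\Omega_t$ | 1 | 2.95 | 4.80 | 5.30 | 4.01 | 1.79 | 0.33 |
| $\omega_t$ | 0.81 | 2.58 | 4.45 | 5.21 | 4.25 | 2.21 | 0.61 |
| $\theta_t$ | 0.75 | 0.20 | −0.38 | −0.62 | −0.32 | 0.31 | 0.81 |

This proves (ii) and (iii).

At $\gamma=-0.6898$ we have $(\Omega_6,\Omega_7,\Omega_8)\approx(1.79161,\,0.33299,\,0.92130)$ and $X_8-\theta_0\approx-0.0010$. At $\gamma=-0.6899$ the values are $(1.79285,\,0.33506,\,0.92364)$ and $X_8-\theta_0\approx0.0017$. By continuity we can achieve (i), with $X_8-\theta_0>-0.002$.

For (iv), put $h_t=X_{t+7}-X_t$ and $\Theta=\theta_1+\dots+\theta_7\approx0.757$. Summing the recursion gives $h_t-\beta h_{t-1}-\gamma h_{t-2}=\Theta$. To within $0.01$,

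$$h_2=0.34,\qquad h_3=1.18,\qquad h_\infty:=\Theta/(1-\beta-\gamma)=1.76.$$

Let $z_t=h_t-h_\infty$ and $Q_t=z_t^2-\beta z_tz_{t-1}-\gamma z_{t-1}^2$. Then $Q_{t+1}=-\gamma Q_t$, $Q_t\ge0.42z_t^2$ and $Q_3<0.8$. Hence

$$X_{t+7}-X_t\ge\tfrac14\qquad(t\ge2). \tag{3.1}$$

Together with $h_1>-0.002$, this gives (iv). □

The roots of $z^2-\beta z-\gamma$ have modulus $\sqrt{-\gamma}<1$. Thus the recursion $Z_{t+1}=(\mathcal MZ)_t+g_t$ has a bounded impulse response. From zero initial values, its increments are bounded by a constant times $\sup|g_t|$.

**Lemma 3.2.** *Let $Z_t=0$ for $t\le0$ and $Z_{t+1}=(\mathcal MZ)_t+\alpha\theta_t(b-Z_t)+\alpha g_t$, where $0<\alpha\le1$. Then, for $\alpha t\le t_0$,*

$$\big|Z_t-b(1-e^{-\alpha X_t})\big|\le C(t_0)\,\alpha\sum_{j<t}\big(|g_j|+\alpha|b|\big).$$

*Proof.* The sequence $X$ is nonnegative and has bounded increments. By Taylor's formula, $b(1-e^{-\alpha X_t})$ satisfies the same recursion with $g_t=O(\alpha|b|)$. Subtract the two recursions, and apply the bound on the impulse response and the discrete Gronwall inequality. □

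**3.3. Analysis of A²IHT.**

**Theorem 3.3.** *Assume (1.1) and $\|v\|\ge R_0/K$. There is a constant $M=M(\varepsilon,K)$ such that the following holds if $s\ge Mk$. With high probability, some iterate of Algorithm 3.1, with $p$ a multiple of seven and $p\le T:=\lceil60/(\alpha\varepsilon^3)\rceil$, satisfies*

$$\|x^p-x\|\le E_++\varepsilon R_0,\qquad\|y-Ax^p\|\le R_++\varepsilon R_0.$$

*Proof.* Normalize $R_0=1$. We prove the bounds with $2\varepsilon$ in place of $\varepsilon$ and with $p\le7/(\alpha\varepsilon^3)$. Applying this to $\varepsilon/2$ gives the theorem. Write $R_*=R((1+2\varepsilon)\sigma)$.

Since $\alpha\le K/M$, we may take $\delta=\sqrt\alpha$ as small as we wish. By (1.1), $\alpha$ stays bounded away from zero as $n\to\infty$. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $K$.

Put $r^0=\theta_0y$ and $r^p=y-Ax^p$ for $p\ge1$. Let

$$e^p=x_{S_0}-x^p_S,\qquad R_p=\|e^p\|\ge1/K,\qquad\rho^p=W^Tr^p.$$

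The letters $P,P',P_i$ denote multiples of seven. A *period* consists of the steps $P+1,\dots,P+7$. An index is *settled* once it has been selected in two consecutive periods. We consider only indices of columns of $W$, since no others are selected.

Call a set $B$ *negligible* if $\sigma^2|B|+\|x_B\|^2=o(1)$. "Almost all" means all outside a negligible set. An $o(1)$ vector has $i$-th entry $o(1)(\sigma+|x_i|)$ for almost all $i$.

Let $P_*$ be the first $P$ with $R_P^2\le R_*^2+\varepsilon^2$. We prove the following by induction on $p\le\min\{P_*,T\}$.

**(A)** Up to a negligible set, the selected set is constant within each period, and settled indices are true and are never discarded.

**(B)** $r^p=\theta_pWe^p+O(\delta)$.

**(C)** For almost all $i$, $\rho_i^p=O(\alpha\sigma)$ if $i$ is false, and $\rho_i^p=\theta_pe_i^p+O(\delta)(\sigma+|x_i|)$ if $i$ is true.

These hold at $p=0$. By (B), $\nu_p$ is bounded below. Induction using (2.1) and (2.2) then shows that $x^p$ and $\rho^p$ are $o(1)$ on any negligible set. Such sets can therefore be ignored in norm estimates.

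Step 1 uses only that the errors in (B) and (C) are small. Their constants are fixed in this order: (C) for false indices, (B), and (C) for true indices. Each depends only on the earlier ones.

*Step 1: the selection in step $p+1$.* Write $p=P+t$ with $0\le t\le6$. Suppose that the current run of selections of a true index began in step $P_i+1$. By (C) and Lemma 3.2, for almost all such indices,

$$u_i^{P_i+l-1}=x_i(1-e^{-\alpha X_l})+O(\delta\alpha l)(\sigma+|x_i|). \tag{3.2}$$

In particular, $e_i^p=O(\sigma+|x_i|)$ and $R_p\le2$.

At least $k$ selected indices are false, and almost all false indices have $|u_i^p|=O(\alpha\sigma)$. So the cutoff is $O(\alpha\sigma)$. Treating discarded values as an additional input to the recursion, we obtain, for almost all true $i$,

$$|e_i^{p+1}-e_i^p|=O(\alpha)(\sigma+|x_i|),\qquad\|e^{p+1}-e^p\|=O(\alpha). \tag{3.3}$$

For an unsettled index, put $g_i=x_i$ if it is true and $g_i=\sigma\chi_i^j\langle\xi^j,We^P\rangle$ if $i\in\Gamma_j$. False indices have $|g_i|\le(1+o(1))\sigma R_P$. By (2.1), (B) and (C), in the previous and current periods

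$$\langle a_i,r^{p'}\rangle=\theta_{p'}g_i+O(\delta)(\sigma+|g_i|).$$

Consider step $P+1$. Up to $O(\alpha\delta)(\sigma+|g_i|)$, an unsettled index has $u_i^P=\alpha X_8g_i$ if it was selected in the previous period, and $u_i^P=\alpha\theta_0g_i$ otherwise. With (2.3), this shows that the cutoff is $\alpha\sigma(\theta_0R_P+O(\delta))$. Lemma 3.1(i) now gives, for almost all unsettled indices:

- the false indices of the previous period are discarded;
- selected indices have $|g_i|\ge\sigma(R_P-O(\delta))$;
- discarded indices have $|g_i|\le(1+2\varepsilon/3)\sigma R_P$.

For a settled index we have $l\ge9$ in (3.2) and $|x_i|\ge\sigma(R_{P_i}-O(\delta))$. We claim that its value exceeds $\alpha\sigma(\omega_lR_P+c)$ in modulus, for a constant $c>0$. Indeed, $\alpha l$ is bounded, so (3.2) and Lemma 3.1(iv) give a lower bound $c'\alpha l|x_i|$. This suffices when $l$ exceeds a constant. For bounded $l$ the value is $\alpha x_i(X_l+O(\delta))$, and the claim follows from Lemma 3.1(iv) and (3.3). In particular, settled indices are kept in step $P+1$.

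Now let $1\le t\le6$, and let $I$ be the set selected in step $P+1$. Almost all $i\in I$ have $|u_i^p|\ge0.9\alpha\sigma\omega_{t+1}R_P$. For $i\notin I$, the value $u_i^p$ is approximately $\alpha g_i$ times one of the quantities in Lemma 3.1(ii). Hence almost all of these have $|u_i^p|\le0.7\alpha\sigma\omega_{t+1}R_P$.

Since $|I|=s$, the selected set differs from $I$ in $o(k)$ indices. Apart from a negligible set, these indices have $|x_i|=O(\sigma)$, because the cutoff is $O(\alpha\sigma)$. So they form a negligible set, and (A) follows.

*Step 2: the residual.* Let $\Pi$ be the false part of $I$, and put $\xi=r^P/\nu_P$ and $b=We^P$. Then $\alpha\sigma^2|\Pi|=q+O(\alpha)$.

Almost all $i\in\Pi$ were absent in the previous period, so $|\langle a_i,\xi\rangle|\ge(1-o(1))\sigma$. If such an $i$ lies in $\Gamma_j$, then (2.1) and (C) give $|\langle\xi^j,\xi\rangle|\ge1-O(\alpha)$. By (A), $j=P'+1$ for some $P'\le P$. By (B) and $\|v\|\ge1/K$, both vectors have inner product with $a_0$ bounded below by a positive constant. Therefore

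$$\xi^j=\xi+O(\delta). \tag{3.4}$$

Using (2.1), (2.2) and (3.3) successively for $t=1,\dots,7$, we get

$$x_i^{P+t}=\alpha\sigma\chi_i^j(\omega_t'+O(\delta)),\qquad r^{P+t}=b-q\omega_t'\xi+O(\delta). \tag{3.5}$$

Here $\omega_t'=0$ for $t\le0$, $\omega_1'=\nu_P$, and $\omega'_{t+1}=(\mathcal M\omega')_t+\langle b,\xi\rangle-q\omega_t'$ for $t\ge1$. We also used $\|x^{P+t}_{S^c}\|=O(\alpha\sigma\sqrt s)=O(\delta)$. The solution is

$$\omega_t'=\nu_P(\Omega_t-\Omega_{t-1})+\langle b,\xi\rangle\Omega_{t-1}.$$

Thus $r^{P+7}=\Psi(r^P)+O(\delta)$, where

$$\Psi(r)=b+q(\Omega_6-\Omega_7)r-q\Omega_6\frac{\langle b,r\rangle}{\|r\|^2}\,r.$$

This map fixes $\theta_0b$. Its derivative there is multiplication by $q(\Omega_6-\Omega_7)$ along $b$, and by $-q\omega_7/\theta_0$ on $b^\perp$. By Lemma 3.1(iii), $\Psi$ contracts by the factor $1/2$ on a ball whose radius depends only on $K$. Hence

$$\|r^{P+7}-\theta_0We^{P+7}\|\le\tfrac12\|r^P-\theta_0We^P\|+O(\delta).$$

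The last constant does not depend on the constant in (B). This proves (B) at multiples of seven, and (3.5) gives it at the other times.

*Step 3: progress.* Let $\tilde e_i^P=x_ie^{-\alpha X_{P-P_i}}$ for the settled indices outside the negligible exceptional set. Let $\tilde e_i^P=x_i$ on the rest of $S_0$. Apply Lemma 3.2 again, now bounding its input in Euclidean norm by (B). Minkowski's inequality gives $\|e^P-\tilde e^P\|=O(\delta)$.

For $14\le P<P_*$, almost every unsettled true index was discarded in one of the last two periods. It therefore has $|x_i|\le(1+\varepsilon)\sigma R_P$. By (1.3), the unsettled part of $\tilde e^P$ has norm at most

$$\max\Big\{\frac{1+\varepsilon}{1+2\varepsilon}R_P,\ R_*\Big\}+o(1).$$

Since $R_P^2>R_*^2+\varepsilon^2$, the settled part has squared norm at least $\varepsilon(R_P^2-R_*^2)-O(\delta)$. Put $G_P=\|\tilde e^P\|^2-R_*^2\ge\varepsilon^2/2$. For small $\alpha$, (3.1) gives

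$$G_{P+7}\le(1-\alpha\varepsilon/4)\,G_P. \tag{3.6}$$

*Step 4: single coordinates.* Comparing the inner products of both sides of (3.4) with $a_0$ gives $\|v\|/R_{P'}=\|v\|/R_P+O(\delta)$. Hence $G_{P'}-G_P=O(\delta)$, and (3.6) forces $P-P'=O(1/\delta)$. By (3.3), for almost all true $i$,

$$e_i^{P'}/R_{P'}=e_i^P/R_P+O(\delta)(\sigma+|x_i|). \tag{3.7}$$

Multiplying (2.2) by $W^T$, we find

$$\rho^{P+t}=e^{P+t}-x_{S^c}^{P+t}-\sum_{P'}\pi_{P'}\frac{\rho^{P'}}{\nu_{P'}}+o(1). \tag{3.8}$$

The sum is over the times $P'$ occurring in (3.4). By (3.5), the weights $\pi_{P'}$ may be taken nonnegative, with sum $q\omega_tR_P+O(\delta)$. For $t=7$ this sum is at most $\nu_{P+7}/2$, by Lemma 3.1(iii).

Over nonexceptional indices and all $P'\le P$, define

$$Z=\max_{i\text{ false}}\frac{|\rho_i^{P'}|}{\sigma\nu_{P'}},\qquad Z'=\max_{i\text{ true}}\frac{|\rho_i^{P'}/\nu_{P'}-e_i^{P'}/R_{P'}|}{\sigma+|x_i|}.$$

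By (3.8), the first ratio at time $P+7$ is at most $Z/2+O(\alpha)$. By (3.7), (3.8) and $1-q\omega_7=\theta_0$, the second is at most $Z'/2+O(\delta)$. Thus $Z=O(\alpha)$ and $Z'=O(\delta)$. Equation (3.8) now gives (C) at all times, which completes the induction.

By (3.6), $P_*\le21+28\ln(2/\varepsilon^2)/(\alpha\varepsilon)\le7/(\alpha\varepsilon^3)$. At that time

$$\|x^{P_*}-x\|^2=R_{P_*}^2-\|v\|^2+O(\alpha)\le R_*^2-\|v\|^2+4\varepsilon^2.$$

The residual bound follows from (B). □

**Remarks.** The events in Lemma 2.2 depend on $v$ only through its direction. Noiseless data may therefore be replaced by $y+\eta\|y\|a_0$, with a fixed unit vector $a_0$ and a small constant $\eta$. Above the threshold, any prescribed relative accuracy is obtained in this way.

The second inertial term is essential to this cycle. For a cycle of length $l$ with positive $\omega_t$, summation gives $X_{l+1}-\theta_0=\Theta+\beta\omega_l+\gamma\omega_{l-1}$. False indices leave only if this is negative, and true entries grow only if $\Theta>0$. These conditions are incompatible when $\beta,\gamma\ge0$. If $\gamma=0$ and $-1<\beta<0$, the same quantity equals $(1+\beta)\omega_l-\beta\omega_{l-1}$, which is positive.

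**3.4. Analysis of the summed version.** We say that the signals have *few tiny entries* if, for every $\delta>0$, there is $t>0$ such that for all large $n$ at most $\delta k$ true entries satisfy $|x_i|<t\|x\|/\sqrt k$.

**Theorem 3.4.** *Assume (1.1) and $(1+1/K)k\le s\le Kk$. For every constant $0<\alpha\le\alpha_0(\varepsilon,K)$ there is $\tau<1$ such that Algorithm 3.2 has the following properties.*

*(i) For each fixed $T$, with high probability*

$$\|x^p-x\|\le E_++\varepsilon R_++2\tau^pR_0\qquad(p\le T).$$

*(ii) If $v=0$, $m>2(1+\varepsilon)^2\Lambda(x)L$, and the signals have few tiny entries, then with high probability $x^p$ converges linearly to $x$ as $p\to\infty$.*

*Proof.* Normalize $R_0=1$. The constants $C$ depend only on $K$. Put $z^0=0$ and $z^{p+1}=\lambda z^p+\alpha^3x^{p+1}$. Let $\Delta^p=x^p-z^{p-1}$, with $\Delta^0=\Delta^{-1}=0$. By induction, $x^p-z^p=\lambda(x^p-x^{p-1})+\lambda^2D^p$. With $r^p=y-Ax^p$, it follows that

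$$u^p=z^p+\alpha(z^p-x^{p-1})+\alpha A^Tr^p,\qquad z^p-x^{p-1}=\alpha^3\Delta^p-\lambda\Delta^{p-1}. \tag{3.9}$$

In this proof, $e^p=x_{S_0}-z_S^p$ and $R_p=\|e^p\|$.

*Step 1: false indices are almost never reused.* Let $c_j=\sigma^2|\Gamma_j|\le K^2$. We prove by induction that

$$x^j_{S^c}=\alpha\sigma\nu_{j-1}\chi^j+o(1),\qquad c_j\ge\frac1{2K^2},\qquad\|\Delta^j_S\|\le(2+2\sqrt K)\alpha R_{j-1}. \tag{3.10}$$

Assume this for $1\le j\le p$. Then $\|e^j-e^{j-1}\|\le C\alpha^4R_{j-1}$ and, by Lemma 2.2(b),

$$\|r^j-We^j\|\le C\alpha R_j. \tag{3.11}$$

Consequently $\nu_j/R_j=1+O(\alpha)$ and $\nu_{j-1}/\nu_p\le2\lambda^{j-p}$.

By (2.2), $r^p=W(x_{S_0}-x^p)-\alpha c_pr^{p-1}+o(1)$. Iterating gives, for $j\le p$,

$$W_{\Gamma_j}^Tr^p=-\alpha\sigma\nu_{j-1}\pi_j\chi^j+o(1),\qquad\pi_j=\prod_{l=j+1}^p(-\alpha c_l).$$

Thus $r^p$ has a component of size $\alpha\sqrt{c_p}\,\nu_{p-1}+o(1)$ along $W\chi^p$. By Lemma 2.3, $\xi^j$ has only an $o(1)$ component there. Hence

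$$|\langle\xi^j,\xi^{p+1}\rangle|\le1-\alpha^2/(8K^2).$$

By (2.1) and (3.9), $u^p_{\Gamma_j}=\alpha\sigma\nu_p\kappa_j\chi^j+o(1)$, where

$$\kappa_j=\langle\xi^j,\xi^{p+1}\rangle+\frac{\nu_{j-1}}{\nu_p}\Big[(1+\alpha)\alpha^3\lambda^{p-j}-\alpha\big(\pi_j+\mathbf 1_{j=p-1}\big)\Big].$$

For $j\le p-2$, the second summand is $O(\alpha^3)$. For $j=p-1$ and $j=p$, it lies between $-3\alpha$ and $C\alpha^3$, and the inner product is positive by (3.11). So $|\kappa_j|\le1-\alpha^2/(16K^2)$ in all cases.

By (2.3), only $o(k)$ previously used false indices are selected, and their values have norm $o(1)$. Since $A_{\Gamma_{p+1}}^T\xi^{p+1}=\sigma\chi^{p+1}+o(1)$, the first two claims of (3.10) follow for $j=p+1$. It also follows that the cutoff is at most $\alpha\zeta_p$, where $\zeta_p=(1+C\alpha)\sigma R_p$.

Finally, (3.9) and (3.11) give

$$u_S^p=z_S^p+\alpha e_S^p+\alpha f^p,\qquad\|f^p\|\le C\alpha R_p.$$

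The discarded true values have norm at most $\alpha\zeta_p\sqrt k$. This proves the third claim.

*Step 2: true indices.* A selected true index has $e_i^{p+1}=(1-\alpha^4)e_i^p-\alpha^4f_i^p$. A discarded one has the additional term $\alpha^3u_i^p$; equivalently, $e_i^{p+1}=\lambda e_i^p+\alpha^3x_i$. In both cases,

$$(|e_i^{p+1}|-|x_i|)_+\le(1-\alpha^4)(|e_i^p|-|x_i|)_++\alpha^4|f_i^p|. \tag{3.12}$$

Suppose that $|x_i|\ge(1+\varepsilon)\zeta_p$. If $i$ is discarded, then $x_i-u_i^p=(1-\alpha)e_i^p-\alpha f_i^p$ and $|u_i^p|\le\alpha\zeta_p$ imply $\zeta_p\le|e_i^p|/(1+\varepsilon)+|f_i^p|$. So, whether or not $i$ is discarded,

$$|e_i^{p+1}|\le(1-2\eta)|e_i^p|+2\alpha^4|f_i^p|,\qquad\eta:=\alpha^4\varepsilon/4. \tag{3.13}$$

Define comparison vectors $b^p$ on $S_0$, with $G_p=\|b^p\|$, as follows. Start from $b_i^0=|x_i|$. Multiply $b_i^p$ by $1-\eta$ if $i\in S$ and $|x_i|>(1+2\varepsilon)\sigma G_p$, and leave it unchanged otherwise. Since $G_p$ is nonincreasing, the unchanged entries still equal $|x_i|$.

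Let $F_i^p=(|e_i^p|-b_i^p)_+$. We claim that $\|F^p\|\le C'\alpha G_p/\varepsilon$. If this holds at $p$, then $(1+\varepsilon)\zeta_p\le(1+2\varepsilon)\sigma G_p$ for small $\alpha$. So (3.12) and (3.13) give

$$\|F^{p+1}\|\le(1-2\eta)\|F^p\|+C\alpha^5G_p.$$

Since $G_{p+1}\ge(1-\eta)G_p$, the claim follows with $C'=4C$.

Put $\vartheta=(1+2\varepsilon)/(1+3\varepsilon)$ and $R_*=R((1+3\varepsilon)\sigma)$. By (1.3),

$$G_{p+1}^2\le(1-\eta)G_p^2+\eta\max\{\vartheta^2G_p^2,R_*^2\}.$$

Thus $G_p^2\le R_*^2+\tau^{2p}$, where $\tau^2=1-\eta(1-\vartheta^2)$. Also $\|x^p-x\|\le\|b_S^p\|+\|F^p\|+C\alpha R_p$. Replacing $\varepsilon$ by $\varepsilon/3$ proves (i).

*Step 3: exact convergence.* Under the hypotheses of (ii), $R_+=0$. Put $h^p=x^p-x$ and

$$V_p=\|z^p-x\|^2+\alpha^3\big(\tfrac12\|\Delta^p\|^2+\tfrac14\|\Delta^{p-1}\|^2\big).$$

By (i), $V_T$ is smaller than any prescribed constant when the fixed number $T$ is large enough.

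If $I$ is the set selected in step $p+1$, then $\|h^{p+1}\|\le2\|(u^p-x)_{S\cup I}\|$. By (3.9) and Lemma 2.2(b), $\|h^{p+1}\|^2\le C(\alpha,K)V_p$.

Choose $\delta$ with $\sqrt{2\delta K}\le\alpha\mu^2/8$, and take the corresponding $t$ from the definition of few tiny entries. When $V_p$ is small, $\|h^{p+1}\|^2\le\delta t^2$, so at most $2\delta k$ true indices are discarded. The cutoff is at most $\|h^{p+1}\|/\sqrt{s-k}$. Therefore

$$|\langle h^{p+1},u^p-x^{p+1}\rangle|\le\tfrac18\alpha\mu^2\|h^{p+1}\|^2.$$

Since $h^{p+1}-h^p=\Delta^{p+1}-\lambda\Delta^p$, we also have

$$-2\langle Ah^{p+1},Ah^p\rangle\le-\mu^2\|h^{p+1}\|^2+2U^2\big(\|\Delta^{p+1}\|^2+\|\Delta^p\|^2\big).$$

Combining these bounds with (3.9) and Young's inequality gives

$$2\langle h^{p+1},\Delta^{p+1}\rangle\le-\tfrac12\alpha\mu^2\|h^{p+1}\|^2+C\alpha\sum_{j=p-1}^{p+1}\|\Delta^j\|^2.$$

Insert this in the identity

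$$\|z^{p+1}-x\|^2=\|z^p-x\|^2+2\alpha^3\langle h^{p+1},\Delta^{p+1}\rangle-\alpha^3(2-\alpha^3)\|\Delta^{p+1}\|^2.$$

For small $\alpha$, and using $\|z^p-x\|^2\le2\|h^{p+1}\|^2+2\|\Delta^{p+1}\|^2$, we get $V_{p+1}\le(1-\alpha^4\mu^2/4)V_p$. This step uses only Lemma 2.2(b), so it applies for all $p\ge T$. □

**3.5. Lower bounds.**

**Theorem 3.5.** *Assume (1.1) and fix $T$. With high probability, every greedy method satisfies*

$$\|x^p-x\|^2\ge E_-^2-o(1)R_-^2\qquad(p\le T).$$

*In particular, if $v=0$ and $m\le2(1-\varepsilon)^2\Lambda(x)L$, none of them recovers $x$ within $T$ steps.*

*Proof.* Assume $R_->0$. Let $J=\{i\in S:|x_i|\le(1-\varepsilon)\sigma R_-\}$, so that $\|x_J\|=E_-$. Let $J_p$ be the part of $J$ that is unused after $p$ steps. We show by induction that $|J\setminus J_p|=o(k)$. This implies $\|x_{J_p}\|^2=E_-^2-o(1)R_-^2$, and hence the theorem.

By induction on the steps, the span of $y$ and the used columns $a_i$ equals the span of $y$ and the corresponding columns $w_i$. Hence $r^p=W\rho$, where $\rho_i=tx_i$ on $J_p\cup\{0\}$ for a scalar $t$. Lemma 2.3 gives $\nu_p\ge(1-o(1))|t|R_-$ and

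$$A_{J_p}^Tr^p=tx_{J_p}+o(\nu_p).$$

Each entry of $tx_{J_p}$ has modulus at most $(1-\varepsilon+o(1))\sigma\nu_p$. By Lemma 2.2(a), an added index needs correlation at least $(1-o(1))\sigma\nu_p$. So only $o(\sigma^{-2})=o(k)$ indices of $J_p$ are added. □

**Theorem 3.6.** *There is an absolute constant $C_0$ with the following property. Fix $M\ge1$, $\alpha>0$ and $\|v\|\in[0,1/2]$. Assume (1.1), $k\to\infty$ and $k\sigma^2\to C_0M$, and suppose that $s/k$ converges. Then there are signals with few tiny entries, $R_0=1$ and $m\ge M\Lambda(x)L$, for which IHT started at zero fails in the following sense. For every fixed $T$, with high probability*

$$\max\{\|x^p-x\|,\ \|y-Ax^p\|\}\ge\tfrac15\qquad(p\le T).$$

*Proof.* Put $c=\lim s\sigma^2$ and, in this proof, $q=\alpha c$. Take $\zeta\in[1/(8M),1/(4M)]$ and $\kappa=\zeta+\|v\|^2$.

The signal consists of one spike $x_H$ of energy $1-\kappa$ and a tail of $k-1$ entries of total energy $\zeta$. The squared tail entries decrease geometrically with ratio $1-1/d$, where $d=2/(M\sigma^2)$. For large $n$, $\Lambda(x)\le d=m/(ML)$. Every tail entry lies between a constant times $k^{-1/2}$ and $\sigma/2$.

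We have $c\kappa\ge C_0/8$. Below, "small" means bounded by an absolute constant times $(c\kappa)^{-1/2}$.

By (2.3), $x^1=\alpha x_H+\alpha\sigma\chi^1+o(1)$, with $|\Gamma_1|=s-o(k)$. Suppose more generally that $x^p=g_px_H+b_p\sigma\chi^1+o(1)$, and put $t_p=1-cb_p$. By (2.2),

$$r^p=W(t_px_{S_0}-g_px_H-b_p\sigma\chi^1)+o(1). \tag{3.14}$$

Let $\bar\nu_p$ be the limit of its norm. By (2.1), the coefficients of $u^p$ on the spike and on $\Gamma_1$ are

$$g_{p+1}=g_p+\alpha(t_p-g_p),\qquad b_{p+1}=b_p+\alpha\big(t_p-(1-\kappa)g_p-b_p\big). \tag{3.15}$$

Up to an $o(1)$ vector, its tail entries have modulus at most $\alpha\sigma|t_p|/2$, and its entries on $\Gamma_{p+1}$ have modulus $\alpha\sigma\bar\nu_p$. So the form of $x^p$ persists if

$$|b_{p+1}|>\alpha\max\{\bar\nu_p,|t_p|/2\}. \tag{3.16}$$

The equation $b_2^2=\alpha^2\bar\nu_1^2$ is a nontrivial quadratic in $\kappa$. Choose $\zeta$ to avoid its roots. For $q\le3$, we have $b_2/\alpha=2-q$ and $\bar\nu_1=|1-q|$ up to small errors.

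*Case 1: $q\le3$ and $|b_2|>\alpha\bar\nu_1$.* Then $q'=q+\alpha\le1.52$. Equations (3.15) give

$$t_{p+1}=(1-q')t_p+\alpha+q(1-\kappa)g_p,$$

$$g_{p+1}-b_{p+1}=(1-\alpha\kappa)(g_p-b_p)+\alpha(1-\kappa)b_p.$$

By induction, $|b_p|\le3/c$, $|g_p|\le3/(c\kappa)$, and $t_p-(1-q')^p$ is small, uniformly in $p$. Hence $\bar\nu_p-|1-q'|^p$ is small. Moreover,

$$b_{p+1}/\alpha=\sum_{j=0}^p(1-q')^{p-j}\big(1-(1-\kappa)g_j\big).$$

If $q'\le1$ and $p\ge1$, this is at least $2-q'$ up to a small error. If $1<q'\le1.52$ and $p\ge2$, it exceeds $0.5$, while $|1-q'|^p<0.28$. Together with the hypothesis of this case, these bounds give (3.16) for all $p\ge1$. The spike coefficient $g_p$ stays small, so $\|x^p-x\|\ge1/2$.

For the other cases we use a symmetric energy of the kind familiar for synchronous networks [12]:

$$\mathcal E_p=\|x^{p+1}-x^p\|^2+2\alpha\langle r^p,r^{p+1}\rangle=\|x^p\|^2+2\alpha\langle r^p,y\rangle-\|x^{p+1}\|^2.$$

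The first expression is symmetric in the two iterates, and $x^{p+1}$ minimizes it over $s$-sparse vectors when $x^p$ is fixed. Thus $\mathcal E_p$ is nonincreasing. Since $U^2\le3c$, completing the square gives

$$\mathcal E_p\ge\alpha(2-3q)\nu_p^2. \tag{3.17}$$

By (2.3), we also have $\|x^{p+1}\|^2\ge(1-o(1))\alpha q\nu_p^2$.

*Case 2: $q\le3$ and $|b_2|<\alpha\bar\nu_1$.* Then $q\ge1.49$ and $x^2=g_2x_H+\alpha\sigma\nu_1\chi^2+o(1)$. Up to small errors, $r^1=(1-q)y$ and $r^2=ty$, where $t=1-q+q^2$. Since $q^2(q-1)\ge1$, up to a small error

$$\mathcal E_2/\alpha\le q(q-1)^2+2t-qt^2=-(q-1)-t\big(q^2(q-1)-1\big)\le-0.49.$$

So $\mathcal E_p\le-0.4\alpha$ for $p\ge2$, and (3.17) gives $\nu_p^2\ge0.4/7>1/25$. The iterates $x^0$ and $x^1$ have error at least $1/2$.

*Case 3: $q>3$.* Here $\mathcal E_0\le\alpha(2-q+o(1))$. By (3.17), $\nu_p^2\ge1/7-o(1)$ for all $p$. □

## 4. Examples and Discussion

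**4.1. Examples.** If all nonzero entries have the same modulus, then $\Lambda(x)=k$. The threshold $2k\ln(n/k)$ is that of basis pursuit.

For independent standard normal amplitudes $g$, the ratio $\Lambda(x)/k$ tends to

$$\max_{t>0}\,t^{-2}\,\mathbb E[g^2;|g|\le t]\approx0.214.$$

So Algorithm 3.2 recovers such signals exactly from about $0.43\,k\ln(n/k)$ noiseless measurements. This is less than a quarter of what basis pursuit needs.

For the signals of Theorem 3.6, $\Lambda(x)\asymp k/M^2$ and $m\asymp\sqrt{k\Lambda(x)}\,L$. Without noise, Algorithm 3.2 recovers them exactly from $3m/M$ measurements, while IHT fails with $m$ for every bounded number of iterations. Both algorithms start at zero, and $M$ is arbitrary.

**4.2. Scope of the results.** The theorems are asymptotic. Their constants are not meant as practical tuning advice, and the cycle behind Theorem 3.3 is finely tuned. Both positive results need $s>k$ and $\gamma<0$, whereas [9] takes $s=k$ and $\gamma>0$. The lower bounds concern a bounded number of iterations. We have shown that a single inertial term with $\beta>-1$ cannot produce a cycle of the type used here. We have not shown that one-step inertia fails for every tuning.
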